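# A Sharp Critical Delay for Forgetting in Chaotic Quantum Reservoirs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chaotic quantum reservoirs are expected to lose half of their ensemble-averaged memory at every step. This law has been derived for Gaussian-unitary-ensemble dynamics by assuming that the stored memory decorrelates from the unitary that wrote it. Here we ask for how many steps the law holds. We consider large reservoirs of dimension $d$, uniform amplitude-encoded inputs, and evolution times between $\sqrt d$ and $d^{1-\varepsilon}$. We prove that the halving bound holds, without the assumption, for all delays up to $\tau_*=1.883\ldots\times d$. The constant is sharp. At any larger multiple of $d$, the mean memory and the mean performance on an explicit task exceed the bound by a factor exponential in $d$, and the decorrelation assumption is false. We also obtain the exact decay rate just beyond $\tau_*$. The breakdown is caused by exponentially rare reservoirs that store the input in a single memory state.

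*Introduction.—* A quantum reservoir computer feeds a time series into a fixed many-body system and trains a linear readout [1]. Such machines often work best near the onset of chaos [2,3]. Cao, Xia, and Li [4] attributed the chaotic side of this effect to rapid forgetting. For Hamiltonians from the Gaussian unitary ensemble (GUE), they bounded the mean performance at delay $\tau$ by a multiple of $[1/2+o(1)]^\tau$.

Their bound rests on an effective decorrelation approximation (EDA), which neglects the correlation between the memory and the unitary over a chosen window of delays. They make no claim about how long that window can be. Their simulations support the EDA over 100 steps for six to eight qubits. For five qubits they report late deviations, carried by a few slow Hamiltonians.

Existing rigorous results do not determine the window. Wang [5] derived the temporal kernel of a reservoir with a reused Haar unitary, at fixed history length. For a single channel made of independent Haar unitaries, the typical gap is known [6,7], and trace methods control the mean decay for a number of steps equal to a small power of the dimension ($1/12$ in Ref. [8]). Gap bounds are also known for random isometries with many Kraus operators [9]. Austin [10] established large deviations for polynomials in Haar unitaries. Reservoir memory requires more, because it involves four tensor copies of one unitary, a random drive, and a degree that grows with the dimension.

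In this Letter, we find the delay at which the halving bound ends. It is proportional to the Hilbert-space dimension, with an explicit constant. We first show that no family of atypical reservoirs can spoil the bound before this delay. We then construct a family that spoils it immediately afterwards.

*Quantum reservoir computing.—* We use the model of Ref. [4]. The reservoir has dimension $d=2^N$ and consists of an input qubit $A$ and a memory $\bar A$ of dimension $D=d/2$. The inputs $u_k$ are independent and uniform on $[0,1]$. With $\rho_{\rm in}(u)$ the projector onto $\sqrt{1-u}\,|0\rangle+\sqrt u\,|1\rangle$, the stationary state obeys
$$
\rho_k=U[\rho_{\rm in}(u_k)\otimes\operatorname{Tr}_A\rho_{k-1}]U^\dagger .\tag{1}
$$
A GUE reservoir has $U=e^{-iHt}$, where $H$ has density proportional to $e^{-d\operatorname{Tr}H^2/2}$. A Haar reservoir has Haar-distributed $U$.

Let $\rho_k'$ be the state obtained by resampling the single input $u_{k-\tau}$. The influence of that input, and its ensemble mean, are
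$$
\mathcal I_\tau(U)=\tfrac12\mathbb E_{\rm in}\|\rho_k-\rho_k'\|_2^2,\qquad
\overline{\mathcal I}_\tau=\mathbb E_U\mathcal I_\tau(U).\tag{2}
$$
For $t\ge\sqrt d$, the EDA states that every ratio $\overline{\mathcal I}_{j+1}/\overline{\mathcal I}_j$ in the window equals $1/2+o(1)$ as $d\to\infty$.

The readout uses Hilbert–Schmidt-orthonormal observables and a fixed ridge penalty $\lambda>0$. Its performance $P_\lambda$ is one minus the normalized mean-squared error. A lag-$\tau$ innovation target is one whose conditional mean, given all inputs except $u_{k-\tau}$, is constant. For every such target and every $U$, Ref. [4] proves
$$
P_\lambda(U)\le 2\,\mathcal I_\tau(U)/\lambda .\tag{3}
$$

*Below the critical delay: forgetting without decorrelation.—* A simple mechanism suggests where the bound should end. Define
$$
f(u)=\langle+|\rho_{\rm in}(u)|+\rangle=\tfrac12+\sqrt{u(1-u)},\qquad
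\kappa=\mathbb E f^2=\tfrac5{12}+\tfrac\pi8 .\tag{4}
$$
Suppose that the block $\langle0|U|+\rangle$ has an eigenvector $v$ whose eigenvalue has squared modulus $p>1/2$. For Haar $U$, this has probability $[4p(1-p)]^{D+o(D)}$ [11]. A fraction $pf(u)$ of the population of $v$ then stays in $v$ at each step. Squared population differences should therefore be retained with mean factor $\kappa p^2$.

At delay $\tau=sD$, such reservoirs should contribute $e^{D\mathcal S(s)}$ to the average, where
$$
\mathcal S(s)=\max_{1/2\le p<1}\big\{s\log(\kappa p^2)+\log[4p(1-p)]\big\}
=\log\frac{4\kappa^s(2s+1)^{2s+1}}{(2s+2)^{2s+2}} .\tag{5}
$$
The maximizer is $p_s=(2s+1)/(2s+2)$. The function $\mathcal S(s)+s\log2$ is strictly convex, vanishes at $s=0$ with negative slope, and tends to infinity. It therefore has a unique positive zero $s_*$, and we set
$$
\tau_*=s_*D,\qquad s_*=3.766\ldots,\qquad \tau_*/d=1.883\ldots\tag{6}
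$$
The first theorem shows that no other mechanism breaks the bound earlier.

**Theorem 1 (Forgetting up to the critical delay).** *Fix $\varepsilon>0$. For Haar reservoirs, and for GUE reservoirs with $\sqrt d\le t\le d^{1-\varepsilon}$,*
$$
\overline{\mathcal I}_\tau\le d^{-1+o(1)}\left[\tfrac12+o(1)\right]^{\tau}\tag{7}
$$
*uniformly for $1\le\tau\le\tau_*$. The same bound, multiplied by $2/\lambda$, holds for $\mathbb E_UP_\lambda$ with any readout and any lag-$\tau$ innovation target.*

The proof must control events of probability $e^{-O(d)}$. By concentration of measure, even these reservoirs lie within bounded Hilbert–Schmidt distance of a typical one. Their decay is then governed by how slowly a pure memory state can lose purity. We bound that rate by a log-determinant that measures how unlikely the reservoir is, using a matrix inequality that is tight for the mechanism above. The full argument is in the Supplemental Material.

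*Beyond the critical delay: rare reservoirs.—* The mechanism also suggests a task that detects it:
$$
y_k=[f(u_{k-\tau})-\mathbb Ef]\prod_{j=0}^{\tau-1}f(u_{k-j}).\tag{8}
$$
This is a lag-$\tau$ innovation target, and it does not depend on $U$.

**Theorem 2 (Breakdown and exact rate).** *Let $\tau/D\to s\in[s_*,\infty)$. Use the target in Eq. (8) and any fixed readout containing a traceless observable supported on $\bar A$. For Haar reservoirs, and for GUE reservoirs with any $t\ge\sqrt d$,*
$$
\overline{\mathcal I}_\tau\ge e^{D\mathcal S(s)-o(D)},\qquad
\mathbb E_UP_\lambda\ge e^{D\mathcal S(s)-o(D)} .\tag{9}
$$
*If also $s<6\kappa-1=3.856\ldots$ and, in the GUE case, $t\le d^{1-\varepsilon}$, then both quantities equal $e^{D\mathcal S(s)+o(D)}$.*

For $s>s_*$, these lower bounds exceed $2^{-\tau}$ by a factor exponential in $d$. The EDA is therefore false on every window of length $(1+\eta)\tau_*$ with fixed $\eta>0$.

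For the ensembles of Theorem 1, the change in retention can be quantified. The geometric mean of $\overline{\mathcal I}_{j+1}/\overline{\mathcal I}_j$ over $j\le\tau_*$ tends to $1/2$. Over $\tau_*<j\le(1+\eta)\tau_*$, as $d\to\infty$ and then $\eta\to0$, it tends to
$$
\kappa p_{s_*}^2=0.648\ldots\tag{10}
$$
A fraction of about $e^{-0.49d}$ of the ensemble accounts for this change.

The violation is not limited to long products. The same proof shows that the one-input target $y_k=f(u_{k-\tau})$ breaks the halving bound at any fixed ratio $\tau/d\ge2.01$.

*Discussion.—* The halving bound lasts for exponentially many steps in the number of qubits and then ends sharply. Its failure is a property of the ensemble average. By Proposition S7, all but a fraction $e^{-0.19d}$ of the reservoirs in Theorem 1 obey it at every delay. The picture of rapid chaotic forgetting in Ref. [4] thus remains correct for typical devices.

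Equation (6) gives $\tau_*\approx60$ for five qubits and $\tau_*\approx121$ for six. This is consistent with the 100-step tests of Ref. [4], although an asymptotic theorem does not predict finite-sample behavior at those sizes.

Some questions remain open. Below $\tau_*$ we prove the bound that the EDA was introduced to obtain, but not the EDA for each individual ratio. Our upper bound does not cover $t$ of order $d$ or larger. For $s\ge6\kappa-1$, we do not know whether Eq. (9) is tight.

---

# Supplemental Material

Section S1 treats typical reservoirs and compares the GUE with Haar measure. Section S2 bounds the probability of slow forgetting and proves Theorem 1. Section S3 constructs slow reservoirs and proves Theorem 2.

## S1. Notation and typical reservoirs

As in Ref. [4], each $U$ is taken to define a unique stationary causal process. This holds almost surely: a generic channel with two Kraus operators is primitive, so a long run of nearly equal inputs strictly contracts the trace distance.

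Write $U_{ab}=\langle a|U|b\rangle$ for $a\in\{0,1\}$ and $b\in\{+,-\}$. For a word $w$, let $U_w$ be the corresponding product of $|w|$ blocks. Define
$$
\Phi_B(Y)=\operatorname{Tr}_A[U(B\otimes Y)U^\dagger],\qquad
\Phi_u=\Phi_{\rho_{\rm in}(u)},\qquad
QY=Y-\frac{\operatorname{Tr}Y}{D}I .
$$
Each $\Phi_B$ preserves tracelessness. Unlabelled matrix norms are operator norms, and $\|\cdot\|_{p\to q}$ refers to Schatten norms.

In the basis $|\pm\rangle$, with $z=u-1/2$,
$$
\rho_{\rm in}(u)=\begin{pmatrix}f&-z\\-z&1-f\end{pmatrix}.
$$
We have $\bar f:=\mathbb Ef=\frac12+\frac\pi8$, $\mathbb Ef(1-f)=\mathbb Ez^2=\frac1{12}$, and $\mathbb E(1-f)^2=\frac5{12}-\frac\pi8$. Moments odd in $z$ vanish. Put $\beta=1/(12\kappa)=0.10296\ldots$

Throughout, $L=\lfloor\sqrt{\log D}\rfloor$. The letters $c,C$ denote positive constants and $K$ denotes a fixed power of $\log D$. All three may change from line to line. Thus $C^L=D^{o(1)}$ and $K^{1/L}\to1$. If products of $n\le L$ maps have norm at most $Kr^n$, then products of any length $n$ have norm at most $K[r+o(1)]^n$. We call this step *blocking*.

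Let
$$
a_n(U)^2=\sup_{Y=Y^\dagger,\ \|Y\|_2\le1}\mathbb E_{\rm in}\|\Phi_{u_n}\cdots\Phi_{u_1}QY\|_2^2 .
$$
Independence of the inputs gives $a_{m+n}\le a_ma_n$. The memory state $\sigma_k=\operatorname{Tr}_A\rho_k$ obeys
$$
Q\sigma_k=\Phi_{u_k}Q\sigma_{k-1}+Q\Phi_{u_k}(I/D),
$$
and the last term has Hilbert–Schmidt norm at most $\sqrt{2/D}$. Since $\mathcal I_1$ is a mean conditional variance of the memory state, it is at most $\mathbb E_{\rm in}\|Q\sigma_k\|_2^2$. Hence
$$
\mathcal I_\tau\le\min\{1,\ a_{\tau-1}^2\mathcal I_1\},\qquad
\mathcal I_1\le\frac2D\Big(\sum_{n\ge0}a_n\Big)^2 .\tag{S1}
$$

We use concentration on the unitary group [12]. If $F$ is real and 1-Lipschitz in the Hilbert–Schmidt norm, then for Haar $U$,
$$
\mathbb P(|F-\mathbb EF|\ge x)\le2e^{-cdx^2}.\tag{S2}
$$

The first lemma is a trace-method estimate in the spirit of Refs. [6–8].

**Lemma S1 (Short products).** *Let $U$ be Haar, $\ell=\lceil\log D\rceil$, and $1\le n\le\log^2D$. For Hermitian $B_1,\dots,B_n$, put*
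$$
\Psi=\Phi_{B_n}\cdots\Phi_{B_1}Q,\qquad T=\Phi_{B_n}\cdots\Phi_{B_2}Q\Phi_{B_1}(I).
$$
*The $L^{2\ell}$ norms of $\|\Psi\|_{2\to2}$ and $\|T\|$ are at most $K2^{-n/2}\prod_j\|B_j\|_2$.*

*Proof.* Normalize $\|B_j\|_2=1$ and set $m=2\ell n$. It suffices to bound the means of $\operatorname{Tr}(\Psi^\dagger\Psi)^\ell$ and $\operatorname{Tr}T^{2\ell}$ by $D^2m^{C\ell}2^{-m/2}$.

Insert $Q$ after every map. Either trace is then a contraction of $m$ bilinear forms $\operatorname{Tr}[Y_i'\Phi_{B_i}(Y_i)]$. They lie in $2\ell$ chains of length $n$, and we number them consecutively along each chain. Form $i$ has an input port $\iota_i$ and an output port $o_i$. The Weingarten formula [13] gives
$$
\mathbb E\prod_i\operatorname{Tr}[Y_i'\Phi_{B_i}(Y_i)]
=\sum_{\sigma,\pi\in S_m}\mathrm{Wg}(\sigma\pi,d)\,2^{\#\sigma}\operatorname{Tr}_\pi(B)\operatorname{Tr}_\sigma(Y')\operatorname{Tr}_\pi(Y).
$$
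Here $\#$ counts cycles, $|\sigma|=m-\#\sigma$, and $\operatorname{Tr}_\pi$ is the product of traces along the cycles of $\pi$. For $d^2\ge12m^{7/2}$, one has $|\mathrm{Wg}(\sigma,d)|\le2d^{-m}(4/d)^{|\sigma|}$ [14].

All ports carry traceless matrices, except the $2\ell$ initial inputs of $T$. Thus $\sigma$ has no fixed point, and $\pi$ has none outside those inputs. It follows that $2^{\#\sigma}|\operatorname{Tr}_\pi(B)|\le2^{m/2+\ell}$.

The contraction is described by a permutation $\omega$ of the $2m$ ports. Within a chain, it swaps $o_i$ and $\iota_{i+1}$. For $\Psi$, it also swaps the matching ends of adjacent chains. For $T$, it fixes the initial inputs and cycles the final outputs.

Expand each $Q$, and let $S$ be the set of places where its trace term is chosen. Each such choice deletes a swap from $\omega$, or a port from its cycle. Call the result $\omega_S$. Let $\gamma$ act as $\sigma$ on outputs and as $\pi$ on inputs. The contraction equals $(-D)^{-|S|}D^{\#(\gamma\omega_S)}$, with one extra factor $D$ if the whole cycle of $T$ is deleted.

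Let $\theta$ swap $\iota_i$ and $o_i$ for all $i$. Then $\#(\theta\omega)$ is 2 for $\Psi$ and 1 for $T$. When $\pi=\sigma^{-1}$, the permutation $\gamma\theta$ is a product of $m$ transpositions. A transposition changes the number of cycles by one, so in general
$$
g:=m+\#(\theta\omega)+|\sigma\pi|+|S|-\#(\gamma\omega_S)\ge0 .
$$
The term $(\sigma,\pi,S)$ therefore has modulus at most $2^{1+\ell+|\sigma\pi|}2^{-m/2}D^{2-g}$.

It remains to count terms. Only the $4\ell$ end ports can be fixed by $\gamma\omega_S$. If $r$ ports lie in its cycles of length at least three, then $\#(\gamma\omega_S)\le m+2\ell-r/6$. Hence
$$
|\sigma\pi|+|S|+r/6\le g+2\ell .
$$
For all but $C(g+\ell)$ indices $i$, the following three statements then hold:

- $\iota_{i+1}$ lies in a 2-cycle of $\gamma\omega_S$;
- $o_i$ and $o_{\sigma(i)}$ lie on undeleted interior links;
- $\sigma\pi$ fixes $\sigma(i)+1$.

The first two give $\pi(\sigma(i)+1)=i+1$. The third then gives $\sigma(i+1)=\sigma(i)+1$. So $\sigma$ is determined by $C(g+\ell)$ positions and values, and there are at most $m^{C(g+\ell)}$ terms with a given $g$. Since $m^C\ll D$, summing over $g$ proves the claim. ∎

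Let $\delta(U)$ be the discrepancy of the eigenvalues of $U$. This is the largest difference between the fraction of eigenvalues in an arc and the normalized length of that arc.

**Lemma S2 (GUE–Haar comparison).** *Let $U$ be Haar, and let $U'=e^{-iHt}$ with $t\ge\sqrt d$.*

*(i) With probability $1-o(1)$, both $\delta(U)$ and $\delta(U')$ are at most $Kd^{-1/2}$.*

*(ii) If $t\le d^{1-\varepsilon}$, then $\mathbb P[\delta(U')>Cd^{-\varepsilon/8}]\le\exp(-d^{1+\varepsilon/5})$ for large $d$.*

*(iii) There is a coupling in which the spectrum of $U'$ is independent of $U$ and $\|U'-U\|\le C[\delta(U)+\delta(U')]$.*

*Proof.* For (iii), draw the two spectra independently, order their phases, and use a common independent Haar eigenbasis. For the other parts, we use the Erdős–Turán inequality
$$
\delta(U)\le\frac Cn+C\sum_{j\le n}\frac{|\operatorname{Tr}U^j|}{jd}.
$$

The GUE eigenvalues form a determinantal process. Its kernel $\Pi$ projects onto the polynomials of degree below $d$ times $e^{-dx^2/4}$. The ladder relations give $\|[\Pi,\partial_x]\|_1=d$, so integration by parts yields $|\mathbb E\operatorname{Tr}U'^j|\le d/(jt)$. The variance of $\operatorname{Tr}U'^j$ is at most $d$, as for any projection process of rank $d$. Also $\mathbb E|\operatorname{Tr}U^j|^2\le d$. Taking $n=d$ proves (i).

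For (ii), we bound variances by commutators, as in Ref. [15]. Let $g(x)=\cos(jtx+\alpha)$ and $F(\theta)=\log\mathbb Ee^{\theta\operatorname{Tr}g(H)}$. The tilted ensemble is determinantal, with kernel $\Pi_\theta$ projecting onto $e^{\theta g/2}\operatorname{Ran}\Pi$. Therefore
$$
F''(\theta)=\tfrac12\|[\Pi_\theta,g]\|_2^2\le\|[\Pi_\theta,g]\|_1\le jt\,\|[\Pi_\theta,x]\|_1 .
$$
By the three-term recurrence, $[\Pi_\theta,x]$ has rank two and norm at most $\|x\Pi_\theta\|$.

Gaussian concentration of $\|H\|$ gives a constant $R$ with $\operatorname{Tr}(\Pi x^21_{|x|>R})\le e^{-2d}$. For $0\le\theta\le d$, this implies $\|x\Pi_\theta\|^2\le R^2+e^{2\theta-2d}\le C$. Thus $F(\theta)\le\theta\sqrt d+Cjt\theta^2$.

Take $\theta=d^{\varepsilon/2}$ and $j\le d^{\varepsilon/8}$. Markov's inequality gives
$$
\mathbb P[\operatorname{Tr}g(H)\ge d^{1-\varepsilon/4}]\le\exp(-\tfrac12d^{1+\varepsilon/4}).
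$$
A union bound over $j$ and four values of $\alpha$ proves (ii). ∎

By Jensen's and Markov's inequalities, the set
$$
\mathcal G=\{U:\ \delta(U)\le Kd^{-1/2},\ \ a_n(U)\le K2^{-n/2}\text{ for }n\le L\}
$$
has Haar measure $1-o(1)$.

## S2. Below the critical delay: the cost of slow forgetting

### A. A log-determinant cost

Fix a unit vector $v$, and let $W$ be the span of the vectors $U_wv$ with $|w|\le L$. Define $R:\mathbb C^2\otimes\mathbb C^2\otimes W\to\mathbb C^D$ by $R|a,b,\xi\rangle=U_{ab}\xi$, and set
$$
\Gamma=R^\dagger R,\qquad \mathcal J(U,v)=-\log\det(2\Gamma).
$$
Unitarity gives $\operatorname{Tr}_1\Gamma=I$, where $\operatorname{Tr}_1$ traces out the first factor. Log-determinants of such Gram matrices are the rate functions of Ref. [10], whose method of revealing an orbit step by step we follow.

**Lemma S3 (Tail of the cost).** *For Haar $U$ and fixed $J>0$, $\mathbb P[\mathcal J(U,v)\ge J]\le e^{-JD+o(D)}$.*

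*Proof.* Start from $\xi_1=v$. At step $i$, reveal $U(|\pm\rangle\otimes\xi_i)$ and append the four vectors $U_{ab}\xi_i$ to the list by Gram–Schmidt. Almost surely, the first $r=1+4+\dots+4^L$ vectors form an orthonormal basis of $W$. Each $\xi_i$ is determined by the earlier steps. The $2r$ revealed images therefore form a uniformly random orthonormal frame.

Such a frame has the law of $X(X^\dagger X)^{-1/2}$, where $X$ is a $2D\times2r$ complex Gaussian matrix. It is independent of $X^\dagger X$. Placing the two halves of $X$ side by side gives a $D\times4r$ Gaussian matrix $\hat X$, and
$$
\det(\hat X^\dagger\hat X)=\det\Gamma\,\det(X^\dagger X)^2 .
$$
With $h=D-4r$, the moments of Wishart determinants give
$$
\mathbb Ee^{h\mathcal J}=2^{-4rh}\prod_{j=1}^{4r}\frac{(D-h-j)!}{(D-j)!}\prod_{j=1}^{2r}\frac{(2D-j)!}{(2D-2h-j)!}\le D^{Cr^2},
$$
where we used $\binom{2D}{D}\le4^D$. Since $r=D^{o(1)}$, Markov's inequality completes the proof. ∎

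Let $G(x)=x-1-\log x$. Let $G_+(x)$ equal $G(x)$ for $x\ge1$ and zero otherwise. The function $G_+$ is convex, nondecreasing, and 1-Lipschitz.

**Lemma S4 (Cost of one update).** *For $Z'\ge0$ on $\mathbb C^2\otimes W$ and $\Omega=\operatorname{Tr}_A(UZ'U^\dagger)$,*
$$
\mathcal J(U,v)\ge\operatorname{Tr}G_+(2\Omega)-2\operatorname{Tr}G_+(Z').
$$

*Proof.* We may assume that $\mathcal J$ is finite and, by continuity, that $Z'>0$. The matrix $\Omega=R(I\otimes Z')R^\dagger$ has the same nonzero spectrum as
$$
\hat\Omega=(I\otimes Z')^{1/2}\,\Gamma\,(I\otimes Z')^{1/2}.
$$
Since $\operatorname{Tr}_1\hat\Omega=Z'$, direct substitution gives $\mathcal J=\operatorname{Tr}G(2\hat\Omega)-2\operatorname{Tr}G(Z')$.

Averaging $2\hat\Omega$ over Pauli conjugations of the first factor produces $I\otimes Z'$. The function $G-G_+$ is convex, so $\operatorname{Tr}(G-G_+)(2\hat\Omega)\ge2\operatorname{Tr}(G-G_+)(Z')$. Subtracting proves the lemma. ∎

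### B. Random inputs

We will reweight each input in a way that depends on the earlier ones. The resulting qubit matrices lie in the convex set
$$
\mathcal B=\{\kappa^{-1/2}\,\mathbb E[g(u)\rho_{\rm in}(u)]:\ g\ge0,\ \mathbb Eg^2\le1\}.
$$

**Lemma S5 (Input inequality).** *Let $Z=\sum_\alpha Z_\alpha$ and $Z'=\sum_\alpha B_\alpha\otimes Z_\alpha$, with $Z_\alpha\ge0$ and $B_\alpha\in\mathcal B$. Integrals are also allowed. Let $x=x_1\ge x_2\ge\cdots$ be the eigenvalues of $Z$. Assume $1\le x\le6\kappa$, and put $q=2-1/x$. Then*
$$
2\operatorname{Tr}G_+(Z')\le2G_+(x)+\sum_{i\ge2}G_+(qx_i).
$$

*Proof.* We first record two properties of $B\in\mathcal B$. For a real vector $e=(e_+,e_-)$,
$$
\mathbb E\langle e|\rho_{\rm in}|e\rangle^2=\kappa e_+^4+\tfrac12e_+^2e_-^2+\mathbb E(1-f)^2\,e_-^4\le\kappa(e_+^2+3\beta e_-^2)^2 .
$$
Since $B$ is real, Cauchy–Schwarz gives
$$
0\le B\le\operatorname{diag}(1,3\beta).\tag{S3}
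$$

Next write $B_{++}=\sqrt{1-\mu^2}$ with $\mu\in[0,1]$. The component of $g$ orthogonal to $f$ has norm at most $\mu$. Since $\mathbb E(1-f)^2/\kappa-\beta^2<0.14^2$, we obtain $B_{--}\le\beta+0.14\mu$ and $B_{+-}^2\le\beta\mu^2$. The matrix $(1-\mu^2/4)I-B$ has diagonal entries at least $\mu^2/4$ and $1/2$. It is positive semidefinite because $\beta<1/8$. The eigenvalues of $B$ thus obey
$$
b_1\le1-\mu^2/4,\qquad b_2\le\beta+0.14\mu .\tag{S4}
$$

*Case 1: $x\le3$ or $x_2\ge1$.* Put $\chi(y)=G_+(qy)-2G_+(y)$. This function is nonnegative and nondecreasing on $[0,x]$, since $\chi'(y)=1/y-1/x$ for $y\ge1$. By Eq. (S3), it suffices to show
$$
\sum_{i\ge2}\chi(x_i)\ge\sum_{i\ge1}2G_+(3\beta x_i).
$$
Each term on the right is at most $2G(3/2)<0.19$ and vanishes unless $x_i>3$. This settles $x\le3$.

Now let $x>3$, so that $q>5/3$. Any $x_i>3$ with $i\ge2$ has $\chi(x_i)\ge G(5)-2G(3)>0.58$. This covers both its own term and the term $i=1$.

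If instead $1\le x_2\le3$, only the term $i=1$ is present, and $\chi(x_2)\ge G(q)$. For $x\ge4$, we have $G(q)\ge G(7/4)>0.19$. For $3<x<4$, we have $G(q)>0.15>2G(1.24)\ge2G_+(3\beta x)$.

*Case 2: $x>3$ and $x_2<1$.* On the support of $Z$, set
$$
E_\alpha=Z^{-1/2}Z_\alpha Z^{-1/2},\qquad \hat B=\sum_\alpha B_\alpha\otimes E_\alpha\le I .
$$
Let $e$ be the top eigenvector of $Z$, and put $h=x-x_2$. Then $Z'$ has the spectrum of
$$
\hat B^{1/2}(I\otimes Z)\hat B^{1/2}\le x_2I+h\,\hat B^{1/2}(I\otimes ee^\dagger)\hat B^{1/2}.
$$
The matrix multiplying $h$ has the nonzero spectrum of $B=\sum_\alpha\langle e|E_\alpha|e\rangle B_\alpha\in\mathcal B$. By Eq. (S4),
$$
\operatorname{Tr}G_+(Z')\le G_+(x-h\mu^2/4)+G_+(x_2+h\beta+0.14h\mu).
$$
The first term is at most $G_+(x)-\frac5{36}h\mu^2$, because $G_+'\ge5/9$ on $[9/4,\infty)$.

For the second term, $\beta\le1/(2x)$ gives $x_2+h\beta\le(qx_2+1)/2$. By convexity and $G(1+y)\le y^2/2$, this term is at most
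$$
\tfrac12G_+(qx_2)+\tfrac12G_+(1+0.28h\mu)\le\tfrac12G_+(qx_2)+0.0196\,h^2\mu^2 .
$$
Since $h<5$, we have $0.0196h<5/36$, which completes the proof. ∎

For $p\ge1/2$, let $x(p)=1/(2-2p)$ if $p\le1-\beta$, and $x(p)=6\kappa$ otherwise. Define
$$
J(p)=G\big(2p\,x(p)\big)-2G\big(x(p)\big).
$$
For $p\le1-\beta$, this equals $-\log[4p(1-p)]$. For all $p$, the derivative $pJ'(p)=2p\,x(p)-1$ is increasing. When $s\le6\kappa-1$, it equals $2s$ at $p=p_s\le1-\beta$. Therefore
$$
\max_{p\ge1/2}\{s\log(\kappa p^2)-J(p)\}=\mathcal S(s)\qquad(0\le s\le6\kappa-1).\tag{S5}
$$

**Lemma S6 (Purity at a given cost).** *Let $1/2\le\kappa p^2\le1$ and $\eta>0$. If $\mathcal J(U,v)\le J(p)-\eta$, then $Y_n=\Phi_{u_n}\cdots\Phi_{u_1}(vv^\dagger)$ satisfies*
$$
\mathbb E_{\rm in}\|Y_n\|_2^2\le C_\eta(\kappa p^2+\eta)^n\qquad(n\le L).
$$

*Proof.* *1. Matrix elements.* Fix $n\le L$ and a unit vector $e$. Let $g(u_1,\dots,u_n)\ge0$ have $\mathbb Eg^2=1$. Put $g_j=\mathbb E[g^2\mid u_1,\dots,u_j]^{1/2}$ for $0\le j\le n$, and $g_{n+1}=0$. With the convention $0/0=0$,
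$$
B_{j+1}=\kappa^{-1/2}\,\mathbb E\Big[\frac{g_{j+1}}{g_j}\rho_{\rm in}(u_{j+1})\ \Big|\ u_1,\dots,u_j\Big]\in\mathcal B .
$$
Define
$$
Z=\theta\sum_{j=0}^n(p\sqrt\kappa)^{-j}\,\mathbb E[g_jY_j],\qquad
Z'=\theta\sum_{j=0}^n(p\sqrt\kappa)^{-j}\,\mathbb E[g_jB_{j+1}\otimes Y_j],
$$
where $\theta>0$ is chosen so that $\|Z\|=x(p)$. All $Y_j$ are supported on $W$, and by construction
$$
\operatorname{Tr}_A(UZ'U^\dagger)=p(Z-\theta vv^\dagger).
$$
Lemmas S4 and S5, together with $2-1/x(p)\le2p$, give
$$
\mathcal J\ge\operatorname{Tr}G_+(2pZ)-2p\theta-2\operatorname{Tr}G_+(Z')\ge J(p)-2p\theta .
$$
Hence $\theta\ge\eta/(2p)$. Keeping only the term $j=n$ in $Z$ and optimizing over $g$, we find
$$
\mathbb E_{\rm in}\langle e|Y_n|e\rangle^2\le C_\eta(\kappa p^2)^n .\tag{S6}
$$

*2. Purity.* Write $\Gamma=I/2+\Xi$ and $\hat Y=I\otimes\rho_{\rm in}(u_{n+1})\otimes Y_n$. Since $\operatorname{Tr}_1\Xi=0$, the cross term vanishes in
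$$
\|Y_{n+1}\|_2^2=\operatorname{Tr}(\Gamma\hat Y)^2=\tfrac12\|Y_n\|_2^2+\|\hat Y^{1/2}\Xi\hat Y^{1/2}\|_2^2 .
$$
Moreover, $\|\Xi\|_2^2\le C\mathcal J\le C$, because $\mathcal J=\operatorname{Tr}G(2\Gamma)$ and $0\le\Gamma\le2$.

Split $\Xi$ at eigenvalue modulus $\sqrt{\eta/8}$. The small part contributes at most $\frac12\sqrt\eta\,\|Y_n\|_2$ to the last norm. The large part has rank at most $C_\eta$. Since $\hat Y\le I\otimes I\otimes Y_n$, it contributes at most $C\sum_e\langle e|Y_n|e\rangle$, where the sum runs over $C_\eta$ unit vectors that do not depend on the inputs. Equation (S6) now gives
$$
\mathbb E_{\rm in}\|Y_{n+1}\|_2^2\le\tfrac12(1+\eta)\,\mathbb E_{\rm in}\|Y_n\|_2^2+C_\eta(\kappa p^2)^n .
$$
Iterating proves the lemma. ∎

### C. From one state to the whole memory

**Proposition S7 (Probability of slow forgetting).** *Consider either ensemble of Theorem 1. Fix $1/2\le\kappa p^2\le1$ and $\eta>0$. For large $D$, outside an event $\mathcal E(p)$ of probability at most $e^{-[J(p)-3\eta]D}$,*
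$$
a_n(U)^2\le K(\kappa p^2+2\eta)^n\quad\text{for all }n\ge0 .
$$

*Proof.* First let $U$ be Haar. Put
$$
N_n(Y)^2=\mathbb E_{\rm in}\|\Phi_{u_n}\cdots\Phi_{u_1}Y\|_2^2,\qquad
m_n=\max_{\|e\|=1}N_n(ee^\dagger).
$$
The seminorm $N_n$ is monotone on positive matrices. It satisfies $N_n(Y)\le m_n\|Y\|_1$ for Hermitian $Y$.

We compare the maximizer $e$ with a uniformly random unit vector $v$, a device used in Refs. [10,16]. Set $\mu=1-\exp(-\eta)$. Then $|\langle e,v\rangle|^2\ge\mu$ with probability $(1-\mu)^{D-1}$. Reversing the sign of the $e$ component gives a vector $v_-$ with the same law, and
$$
vv^\dagger+v_-v_-^\dagger\ge2|\langle e,v\rangle|^2ee^\dagger .
$$
So for each $U$ and $n$, we have $N_n(vv^\dagger)\ge\mu m_n$ with probability at least $\frac12\exp(-\eta D)$. By Fubini's theorem and Lemmas S3 and S6,
$$
m_n^2\le C_\eta(\kappa p^2+\eta)^n\quad\text{for all }n\le L
$$
outside an event of probability $\exp\{-[J(p)-2\eta]D+o(D)\}$.

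By Eq. (S2), there is a constant $C_0$ such that, outside probability $\exp[-J(p)D]$, some $U_0\in\mathcal G$ has $\|U-U_0\|_2\le C_0$. Denote its maps by $\Phi^0$. Hölder's inequality gives $\|\Phi_u-\Phi_u^0\|_{2\to1}\le2C_0$. We use the telescoping identity
$$
\Phi_n\cdots\Phi_1=\Phi_n^0\cdots\Phi_1^0+\sum_{j=1}^n\Phi_n\cdots\Phi_{j+1}(\Phi_j-\Phi_j^0)\Phi_{j-1}^0\cdots\Phi_1^0 .\tag{S7}
$$
For $n\le L$, it yields
$$
a_n(U)\le a_n(U_0)+2C_0\sum_{j=1}^nm_{n-j}\,a_{j-1}(U_0)\le K(\kappa p^2+\eta)^{n/2}.
$$
Blocking proves the Haar case.

On the same event, the Hoffman–Wielandt inequality matches the eigenvalues of $U$ and $U_0$ so that at most $C_0^2d^{2/3}$ move farther than $d^{-1/3}$. Thus $\delta(U)\le Cd^{-1/3}$. By Lemma S2, the coupled GUE unitary is within $d^{-c}$ of $U$, apart from a superexponentially unlikely event. This changes $a_n$ by at most $C^Ld^{-c}$ for $n\le L$. Blocking again completes the proof. ∎

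*Proof of Theorem 1.* Let $p_0=(2\kappa)^{-1/2}$, so that $J(p_0)>0.39$. Outside $\mathcal E(p_0)$, Eq. (S1) gives
$$
\mathcal I_\tau\le KD^{-1}(\tfrac12+2\eta)^\tau .
$$
For $\tau\le D/10$ and small $\eta$, the event $\mathcal E(p_0)$ contributes at most $e^{-0.3D}\le D^{-1}2^{-\tau}$ to the mean.

Now let $s=\tau/D\in[1/10,\,6\kappa-1]$. Choose a grid $p_0<p_1<\dots<p_n$ with $\kappa p_n^2=1$ and steps of at most $\eta$ in $\kappa p^2$. The event $\mathcal E(p_0)$ is covered by $\mathcal E(p_n)$ and the sets $\mathcal E(p_i)\setminus\mathcal E(p_{i+1})$. On the set indexed by $i$, Eq. (S1) gives $\mathcal I_\tau\le K(\kappa p_i^2+3\eta)^\tau$. By Proposition S7 and Eq. (S5), these sets contribute at most $e^{D\mathcal S(s)+C\eta\tau}$.

Letting $\eta\to0$ sufficiently slowly, we obtain
$$
\overline{\mathcal I}_\tau\le d^{-1+o(1)}[1+o(1)]^\tau\max\{2^{-\tau},e^{D\mathcal S(\tau/D)}\}\tag{S8}
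$$
uniformly for $\tau\le(6\kappa-1)D$. For $\tau\le\tau_*$, the maximum is $2^{-\tau}$. Equation (3) gives the performance bound. ∎

## S3. Beyond the critical delay: reservoirs with one slow state

An outlying eigenvalue of a block of $U$ is not yet enough for Theorem 2. We must show that an input excites the corresponding state, and that the rest of the memory never cancels the signal.

Fix $p\in[3/4,1)$ and $B_*=\operatorname{diag}(1,b_*)$ with $0\le b_*\le1/8$. Define $B_k=\operatorname{diag}(b_k^+,b_k^-)$ by
$$
B_k=\mathbb E\rho_{\rm in}\ \ (k<0),\qquad B_0=\operatorname{diag}(1,-1),\qquad B_k=B_*\ \ (k>0).
$$
A *string* is a consecutive piece of this sequence. Let $\bar\sigma$ be the mean memory state, which is fixed by $\Phi_{B_{-1}}$. Put $\Sigma_k=D\bar\sigma$ for $k<0$, and $\Sigma_k=\Phi_{B_k}\Sigma_{k-1}$ for $k\ge0$.

**Proposition S8 (Persistent response).** *For Haar reservoirs, and for GUE reservoirs with $t\ge\sqrt d$, with probability at least $[4p(1-p)]^De^{-o(D)}$,*
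$$
\|\Sigma_k\|_2\ge\tfrac12[p-o(1)]^k\quad\text{for all }k\ge0 .\tag{S9}
$$

*Proof.* We condition on an eigenvector, derive a recursion for its population, and then compute the probability of the conditioning. The symbol $\approx$ denotes equality up to $D^{-1/2+o(1)}$. Such errors absorb factors $C^L$.

*1. The conditioned ensemble.* Let $|\zeta|^2=p$. Independently draw a Haar unitary $U_0$ and uniform unit vectors $v,v'$. Set
$$
\psi=\zeta|0\rangle v+\sqrt{1-p}\,|1\rangle v',\qquad
\psi_0=U_0|+\rangle v=:|0\rangle v_0+|1\rangle v_1 .
$$
Let $V$ be a unitary, depending only on $\psi$ and $\psi_0$, that maps $\psi_0$ to $\psi$ and fixes the complement of their span. Put $U=VU_0$, $M=U_{0+}$, and $M_0=(U_0)_{0+}$. Then $U$ has the Haar law conditioned on $Mv=\zeta v$, and $\psi_0$ is independent of $(U,v,v')$.

The following properties hold with probability $1-o(1)$.

(a) The norms in Lemma S1, evaluated at $U_0$, obey the stated bound for all strings of length at most $\log^2D$. They also obey it for repetitions of $|+\rangle\langle+|$. Moreover, $\delta(U_0)\le Kd^{-1/2}$, and $|\operatorname{Tr}M_0^j|\le K$ for $1\le j\le L$.

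(b) Let $F=\{v',U_{0-}v,U_{1-}v,v_0,v_1\}$. Up to $\approx$, the vectors $U_w\xi$ with $\xi\in F$ and $|w|\le L$ are orthogonal to each other and to $v$. Their squared norms are $2^{-|w|}\|\xi\|^2$.

(c) The same holds for the vectors $U_w^\dagger\xi$, where $\xi$ ranges over the four vectors $U_{ab}^\dagger v-\bar\zeta\delta_{a0}\delta_{b+}v$. These four have squared norm $\approx(1-p)/2$ for $a=0$ and $\approx1/2$ for $a=1$.

Property (a) follows from Markov's inequality, Lemma S2, and Eq. (S2). For the last of these, note that $\operatorname{Tr}M_0^j$ has mean zero and is $j\sqrt D$-Lipschitz.

For (b), reveal images one at a time as in Lemma S3. Each new image is uniform on the sphere of a subspace of codimension $D^{o(1)}$. Outside probability $D^{-1}$, its two halves have squared norm $\approx1/2$ and have overlap $\approx0$ with each other and with all earlier vectors.

For (c), reveal preimages in the same way. The only preimage known at the start is $U^\dagger\psi=|+\rangle v$. The vector $|0\rangle v$ has component $\bar\zeta$ along $\psi$, and every other queried vector has component $\approx0$.

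*2. Removing the slow mode.* Let $U'$ be any unitary with $\|U'-U\|\le Kd^{-1/2}$. Then $\|U'-U_0\|_2\le K$. We prove Eq. (S9) for the reservoir $U'$. Using its maps $\Phi_B$, define
$$
\tilde\Phi_k(Y)=\Phi_{B_k}(Y)-pb_k^+\langle v|Y|v\rangle\,Q(vv^\dagger).
$$
These maps preserve tracelessness. With $\nu_0=0.848\sqrt p$, we claim
$$
\|\tilde\Phi_{j+n}\cdots\tilde\Phi_{j+1}Q\|_{2\to2}\le K[\nu_0+o(1)]^n .\tag{S10}
$$
By blocking, we may take $n\le L$. We may then replace $U'$ by $U$ and $Q(vv^\dagger)$ by $vv^\dagger$.

Let $\Phi^0$ denote the maps of $U_0$. The range of $U-U_0$ lies in the span of the nearly orthogonal vectors $\psi,\psi_0$. Hence $(\tilde\Phi_k-\Phi^0_{B_k})(Y)$ is a sum of boundedly many terms $\xi e^\dagger$ and $e\xi^\dagger$, with $\xi\in F\cup\{v\}$ and $\|e\|\le C\|Y\|_2$. By Eq. (S7) and (a), it suffices to follow a term $\xi e^\dagger$.

For $\xi\in F$, property (b) makes the subtraction in $\tilde\Phi$ negligible. After $n$ steps the term becomes $\sum_wb_wU_w\xi\,(U_we)^\dagger$, where $b_w$ is the corresponding product of entries $b_k^\pm$. By (b) and $\sum_aU_{ab}^\dagger U_{ab}=I$, its Hilbert–Schmidt norm is at most $C2^{-n/2}\prod_k\|B_k\|_2\,\|e\|$.

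For $\xi=v$, put $\tilde M=M(I-vv^\dagger)$. Then
$$
\tilde\Phi_k(ve^\dagger)=b_k^+\zeta\,v(\tilde Me)^\dagger+(\text{terms with }\xi\in F).
$$
We therefore need a bound on $\tilde M^n$. For a unit vector $e$, we have $M_0^nee^\dagger M_0^{n\dagger}\le(\Phi^0_{|+\rangle\langle+|})^n(ee^\dagger)$. So (a) gives $\|M_0^n\|\le K2^{-n/4}$.

The range of $\tilde M-M_0$ lies in the span of $v$ and $v_0$. Here $\tilde Mv=0$, and $\|\tilde M^nv_0\|\le2^{-n/2}$ by (b). Telescoping gives
$$
\|\tilde M^n\|\le K2^{-n/4}\qquad(n\le L).\tag{S11}
$$
Every term thus decays at least as fast as $K(2^{-1/4}\sqrt p)^n\prod_k\|B_k\|_2$. Since $2^{-1/4}\|B_k\|_2<0.848$ for $k\ne0$, Eq. (S10) follows.

*3. Returns to the slow state.* For $k\ge j$ and $n=k-j$, define
$$
\alpha_{kj}=\langle v|\tilde\Phi_k\cdots\tilde\Phi_{j+1}Q(vv^\dagger)|v\rangle,\qquad
\gamma_{kj}=\langle v|\tilde\Phi_k\cdots\tilde\Phi_{j+1}Q\Phi_{B_j}(I)|v\rangle .
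$$
Put $\nu=0.85\sqrt p$, which is less than $p$. We claim that, uniformly in $k$ and $j$,
$$
\alpha_{kj}=\delta_{kj}+o(1)\nu^n,\qquad
\gamma_{kj}=\tfrac p2(b_j^+-b_j^-)\delta_{kj}+o(1)\nu^n .\tag{S12}
$$

First let $n\le L$. One application of $\tilde\Phi$ turns $vv^\dagger$ into terms with $\xi\in F$, so (b) gives $\alpha_{kj}\approx\delta_{kj}$.

For $\gamma_{kj}$, apply the adjoint maps to $vv^\dagger$. The result has trace norm at most $C^L$ and is supported on the span of the vectors $U_w^\dagger v$ with $|w|\le n$. We have
$$
\langle e|\Phi_{B_j}(I)|e'\rangle=\sum_{a,b}b_j^b\,\langle U_{ab}^\dagger e,U_{ab}^\dagger e'\rangle .
$$
By (c), the compression of $Q\Phi_{B_j}(I)$ to that span is $\approx\frac p2(b_j^+-b_j^-)vv^\dagger$. Thus $\gamma_{kj}\approx\frac p2(b_j^+-b_j^-)\alpha_{kj}$, as required.

Now let $n>L$. It suffices to bound both quantities by $Kn[\nu_0+o(1)]^n$, which is $o(1)\nu^n$ in this range. For $\alpha_{kj}$, this is Eq. (S10).

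For $\gamma_{kj}$, let $T_i=\Phi^0_{B_{j+i}}\cdots\Phi^0_{B_{j+1}}Q\Phi^0_{B_j}(I)$. Then $\|T_i\|\le K[\nu_0+o(1)]^i$ for all $i$. For $i+1\le\log^2D$, this is (a). For larger $i$, it follows from the $2\to2$ bound and blocking, since $\sqrt D=e^{o(i)}$.

The bound $\|U'-U_0\|_2\le K$ also gives
$$
\|\tilde\Phi_k-\Phi^0_{B_k}\|_{\infty\to2}\le K,\qquad
\|(\Phi_{B_j}-\Phi^0_{B_j})(I)\|_2\le K .
$$
These differences have traceless outputs. Equations (S7) and (S10) now give the required bound.

*4. The population recursion.* Put $h_k=\langle v|Q\Sigma_k|v\rangle$. The trace of $\Sigma_k$ is $D$ for $k<0$ and zero afterwards. Hence
$$
Q\Sigma_k=\tilde\Phi_kQ\Sigma_{k-1}+pb_k^+h_{k-1}Q(vv^\dagger)+1_{k\le0}\,Q\Phi_{B_k}(I).
$$
Iterate this identity into the past. The remainder vanishes by Eq. (S10), and Eq. (S12) gives
$$
h_k=pb_k^+h_{k-1}+1_{k\le0}\,\tfrac p2(b_k^+-b_k^-)+o(1)\sum_{j\le k}\nu^{k-j}\big(|h_{j-1}|+1_{j\le0}\big).
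$$
For $k<0$, $h_k$ is constant, so it equals $p\pi/[8(1-p\bar f)]+o(1)$. Then $h_0=p(h_{-1}+1)+o(1)\ge1/2$.

Fix $p'\in(\nu,p)$, and suppose that $h_j\ge p'h_{j-1}$ for $1\le j<k$. The last sum is then at most $Ch_{k-1}$, with $C$ independent of $k$. Hence $h_k\ge[p-o(1)]h_{k-1}\ge p'h_{k-1}$. By induction, Eq. (S9) holds for $U'$.

*5. Probability.* Let $\mathcal A$ be the set of unitaries $U$ with $\delta(U)\le Kd^{-1/2}$ for which Eq. (S9) holds for every $U'$ as in Step 2. A rank-two perturbation changes the number of eigenvalues in an arc by $O(1)$. So $\mathcal A$ has probability $1-o(1)$ in the conditioned ensemble. This holds uniformly on the annulus $p\le|\zeta|^2\le p+1/D$.

Apply the Kac–Rice formula [17] to the zeros of $(\zeta,[v])\mapsto Mv-\zeta v$. For Haar $U$, the density of $Mv$ at $\zeta v$ is
$$
\frac{(2D-1)!}{\pi^D(D-1)!}(1-|\zeta|^2)^{D-1}.
$$
Projective space has volume $\pi^{D-1}/(D-1)!$. The Jacobian is $|\det(\zeta-M')|^2$, where $M'$ is the compression of $M$ to $v^\perp$. Almost surely there are at most $D$ zeros, so
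$$
D\,\mathbb P(\mathcal A)\ge\frac{(2D-1)!}{\pi\,(D-1)!^2}\int(1-|\zeta|^2)^{D-1}\,\mathbb E_\zeta\big[|\det(\zeta-M')|^2\,1_{\mathcal A}\big]\,d^2\zeta .
$$
The integral is over the annulus, and $\mathbb E_\zeta$ refers to the conditioned ensemble.

When (a)–(c) hold,
$$
\det(\zeta-M')=\zeta^{D-1}\exp\Big(-\sum_{j\ge1}\frac{\operatorname{Tr}\tilde M^j}{j\zeta^j}\Big).
$$
The terms with $j\le L$ sum to $D^{o(1)}$, by (a) and because the contractions $\tilde M$ and $M_0$ differ by rank at most two. The other terms sum to $o(D)$, by Eq. (S11), blocking, and $2^{-1/4}<\sqrt p$. The squared determinant is therefore $p^De^{o(D)}$, and
$$
\mathbb P(\mathcal A)\ge[4p(1-p)]^De^{-o(D)} .
$$

This proves the Haar case. In the coupling of Lemma S2, the GUE spectrum is independent of $\mathcal A$ and has discrepancy at most $Kd^{-1/2}$ with probability $1-o(1)$. The GUE unitary is then an allowed $U'$, which proves the remaining case. ∎

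*Proof of Theorem 2.* We have
$$
\mathbb E[(f-\bar f)\rho_{\rm in}]=\operatorname{Var}(f)\,B_0,\qquad
\mathbb E[f\rho_{\rm in}]=\kappa\operatorname{diag}(1,\beta).
$$
Take $b_*=\beta$. The target in Eq. (8) is centered, has variance $\sigma_y^2=\operatorname{Var}(f)\kappa^\tau$, and satisfies
$$
\mathbb E_{\rm in}[y_k\sigma_k]=\operatorname{Var}(f)\,\kappa^\tau\,\Sigma_\tau/D .
$$

Let $\boldsymbol c$ be the feature–target covariance and $\mathsf C$ the feature covariance matrix. The ridge formula of Ref. [4] is
$$
P_\lambda=\boldsymbol c^{\mathsf T}\big[(\mathsf C+\lambda)^{-1}+\lambda(\mathsf C+\lambda)^{-2}\big]\boldsymbol c/\sigma_y^2 .
$$
Orthonormality of the observables gives $\mathsf C\le I$. Hence $P_\lambda\ge\|\boldsymbol c\|^2/[(1+\lambda)\sigma_y^2]$.

Let $I_A\otimes O$ be the traceless observable in the readout, so that $\|O\|_2^2=1/2$. Both ensembles are invariant under conjugation by memory unitaries, and $\Sigma_\tau$ is traceless. Thus
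$$
\mathbb E_U[\operatorname{Tr}(O\Sigma_\tau)]^2=\frac{\mathbb E_U\|\Sigma_\tau\|_2^2}{2(D^2-1)} .
$$
Proposition S8 now gives
$$
\mathbb E_UP_\lambda\ge e^{-o(D)}\,[4p(1-p)]^D\,[\kappa p^2-o(1)]^\tau .\tag{S13}
$$
Choosing $p=p_s>3/4$ proves the performance bound in Eq. (9). Equation (3) transfers it to $\overline{\mathcal I}_\tau$. For $s_*\le s<6\kappa-1$, Eqs. (S8) and (3) supply the matching upper bounds. ∎

For the one-input target $y_k=f(u_{k-\tau})$, take $b_*=(1-\bar f)/\bar f<1/8$. The same computation gives Eq. (S13) with $\bar f^2$ in place of $\kappa$. At $p=p_s$, this exceeds $2^{-\tau}$ exponentially whenever $s\ge4.02$, as stated in the main text.
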